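# The minimax value of suspended degradation trajectories for remaining useful life prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Run-to-failure records are costly, while records of units suspended before failure are plentiful. It is tempting to count each suspended unit as a fixed fraction of a failure. This paper determines the actual exchange law for remaining useful life (RUL) prediction when the degradation curve is known, the signal carries Wiener noise, and the lifetime distribution is unknown. Let $n_{\rm eff}$ be the reciprocal of the minimax excess risk from $n$ complete and $m$ suspended trajectories. First, power-law degradation gives $n_{\rm eff}\asymp n\max\{1,\log m/(\log n\,\log\log m)\}$. For exponential and stretched-exponential degradation with finite signal-to-noise ratio, $\log\log m$ is replaced by $\log\log\log m$. No polynomial number of suspended units improves the rate in these classes. Second, if the curve has a knee that every unit reaches before suspension, then $n_{\rm eff}\asymp n+\sqrt m$. Third, these laws are extremal: the power law is the worst admissible curve and the knee is the best. Upper and lower bounds match up to constants for all $n$ and $m$, including tests with no failures.

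## 1 Introduction

A life test produces two kinds of record. Units run to failure give complete degradation trajectories (CDTs). Units still working when the test stops give suspended trajectories, which carry sensor readings but no RUL label. If the degradation physics is known, those readings contain information about the lifetime. This raises a planning question: *how many failures is a batch of suspended trajectories worth?*

Le and Nguyen [1] study RUL prediction under the model $X(t)=D(t/T)+\sigma W(t)$. They assign to a censored trajectory an efficiency $\eta$, the fraction of the signal-to-noise ratio (SNR) that it retains. Their worked example counts 60 complete and 200 censored trajectories as $60+200\eta$. They point out that $\eta$ concerns state estimation and only bounds the efficiency for RUL prediction from above. The prediction rate itself is not determined there.

We consider three questions.

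1. *Exchange law:* How does the best achievable prediction error depend on the two sample sizes jointly?
2. *Curve shape:* Which curves make suspended units most valuable, and which least?
3. *Estimation:* How should the two samples be combined?

The contributions are the following.

1. The minimax rate, for all sample sizes, for the three degradation classes of [1] and for curves with a knee (Theorem 1).
2. A post-stratified predictor that is optimal for those three classes (Theorems 2 and 3), and an isotonic predictor for the knee (Theorem 4).
3. A lower bound in which the bulk of the fleet conceals a rare group of long-lived units (Theorem 5).
4. A universal bound $n_{\rm eff}\lesssim n+1+\sqrt m$, which excludes a law $n_{\rm eff}\asymp n+\eta m$ with $\eta>0$ for every admissible curve (Theorem 6).

Section 2 covers earlier work and Section 3 sets up the model. Section 4 states and proves the results. Sections 5 and 6 discuss their use and scope. Two analytic lemmas are proved in the appendices.

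## 2 Related Work

### 2.1 Prognostics From Incomplete Trajectories

Lu and Meeker [2] estimate lifetime distributions from degradation readings, and Gebraeel et al. [3] compute Bayesian residual-life predictions. Both use parametric random effects. Bagdonavičius et al. [4] give nonparametric limit theorems for joint degradation and failure data. Suspension histories have been used to train neural predictors [5] and temporal-difference predictors [6]. We know of no minimax exchange law in this literature.

### 2.2 Deconvolution

Suspended trajectories are noisy observations of lifetimes. From $m$ observations with Gaussian noise, a compactly supported distribution can be estimated at the optimal Wasserstein rate $\log\log m/\log m$; see Wu and Yang [7]. Our power-law result with $n=0$ is a prediction counterpart of that theorem.

The closest two-sample result is that of Daras, Cherapanamjeri and Daskalakis [8], who price noisy against clean samples for mixtures with a bounded number of components. Randomly shifted curves in white noise are studied in [9].

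Our problem differs in two ways. The lifetime distribution is unrestricted, and the target is conditioned on survival. Conditioning makes small groups of survivors matter, and these produce the factor $\log n$ and the threshold $m\asymp n^2$ below.

### 2.3 Tools

We use post-stratification [10], the $\chi^2$ bound for add-one smoothing [11], Jackson kernels [12], the min–max formula of isotonic regression [13], and Le Cam's method [14]. Unbiased estimation of polynomials and moment matching by duality follow the approach of [15] and [7].

## 3 Problem Formulation

### 3.1 Degradation Model and Data

Lifetimes are drawn independently from an unknown law $\pi$ on $I=[a,b]$, where $0<a<b$. A unit with lifetime $T$ emits
$$X(t)=D(t/T)+\sigma W(t),\qquad 0\le t\le T,$$
where $W$ is an independent standard Wiener process. The curve $D$ and the noise level $\sigma>0$ are known.

The data consist of $n\ge0$ CDTs with their lifetimes, and $m\ge0$ further units followed to a fixed age $s\in(0,b)$. If one of the latter fails earlier, its lifetime is recorded. We call all $m$ of them suspended. Each is seen for at least the fraction $\bar\tau=s/b$ of its life.

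**Remark 1.** Censoring at a known fraction of life would reveal $T$ through the length of the record. Suspension at a fixed age is an instance of the heterogeneous observation fractions allowed in [1].

### 3.2 Standing Assumptions and Degradation Classes

**Assumption 1 (Regular Degradation).** $D$ is absolutely continuous, $D(0)=0$ and $D(1)=1$. The function $\sqrt\tau D'(\tau)$ is bounded, and $D'$ is bounded below by a positive constant on each interval $[\tau_1,1]$ with $\tau_1>0$.

**Assumption 2 (Finite SNR).** $\int_0^1D'(\tau)^2d\tau<\infty$.

Curves satisfying both are *admissible*. We single out three classes of admissible curves.

- *Power-law:* $D(\tau)=c_0\tau^\beta$ on $[0,\tau']$ for some $\tau'\in(\bar\tau,1)$, with $\beta\ge1$.
- *Exponential or stretched-exponential:* $D(\tau)=c_0(1-e^{-\alpha\tau^\gamma})$ on such an interval, with $\alpha>0$ and $1/2<\gamma\le1$. For $\gamma\le1/2$ the SNR is infinite.
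- *Observed knee:* $D'$ has a nonzero jump at some $\tau_0\in(0,\bar\tau]$, and is Lipschitz on $(\tau_0,1]$ and on each $[\tau_1,\tau_0)$ with $\tau_1>0$. This idealizes the knees of battery ageing [16].

Constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $D,\sigma,a,b,s$. We put $N=n+1$, $\operatorname{Log}x=\log(e+x)$ and
$$K_{\rm pow}(m)=\frac{\operatorname{Log}m}{\operatorname{Log}\operatorname{Log}m},\qquad K_{\exp}(m)=\frac{\operatorname{Log}m}{\operatorname{Log}\operatorname{Log}\operatorname{Log}m}.$$

### 3.3 Loss Function and Effective Sample Size

As in [1], a predictor $h$ has risk
$$\mathcal R_\pi(h)=\mathbb E\Big[\frac1T\int_0^T\big(h(X(t),t)-(T-t)\big)^2dt\Big].$$
Its excess risk is $\mathcal E_\pi(h)=\mathcal R_\pi(h)-\inf_{h'}\mathcal R_\pi(h')$, with the infimum over all measurable predictors.

**Definition 1 (Effective Sample Size).** Let $\mathcal E^*(n,m)=\inf_{\hat h}\sup_\pi\mathbb E\,\mathcal E_\pi(\hat h)$, where $\hat h$ ranges over all learning rules, possibly randomized. Set $n_{\rm eff}=1/\mathcal E^*(n,m)$.

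### 3.4 The Optimal Predictor

Given $T\ge t$, the reading $y=X(t)/(\sigma\sqrt t)$ is normal with variance one and mean $\mu_t(T)=D(t/T)/(\sigma\sqrt t)$. By Assumption 1, $\mu_t$ is bounded and Lipschitz in $T$, uniformly in $t$. Hence
$$f(T)=T^{-1}\exp\big(y\mu_t(T)-\mu_t(T)^2/2\big)$$
satisfies, on $I\cap[t,b]$,
$$\Lambda^{-1}\le f\le\Lambda,\qquad |f'|\le\Lambda,\qquad \Lambda=Ce^{C|y|}.\tag{1}$$
Let $\mathbb E_y$ denote integration over $y\sim\mathcal N(0,1)$. All moments of $\Lambda$ are finite.

For a finite measure $\pi$ on $I$, define
$$Z_\pi=\int_{T>t}f\,d\pi,\qquad h_\pi=\frac1{Z_\pi}\int_{T>t}(T-t)f\,d\pi\in[0,b].$$
Here and below $0/0=0$. For a probability law $\pi$, completing the square gives
$$\mathcal E_\pi(h)=\int_0^b\mathbb E_y\big[Z_\pi(h-h_\pi)^2\big]dt.\tag{2}$$

## 4 Main Theoretical Results

### 4.1 The Exchange Law

**Theorem 1 (Value of Suspended Trajectories).** The following hold uniformly over $n,m\ge0$.

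(i) For power-law degradation, $n_{\rm eff}\asymp N\max\{1,K_{\rm pow}(m)/\operatorname{Log}n\}$.

(ii) For exponential or stretched-exponential degradation, $n_{\rm eff}\asymp N\max\{1,K_{\exp}(m)/\operatorname{Log}n\}$.

(iii) For an observed knee, $n_{\rm eff}\asymp N+\sqrt m$.

(iv) For every admissible curve,
$$N\max\{1,K_{\rm pow}(m)/\operatorname{Log}n\}\lesssim n_{\rm eff}\lesssim N+\sqrt m .$$

(v) If an admissible $D$ agrees near $[0,\bar\tau]$ with a holomorphic function, then $n_{\rm eff}\lesssim N\max\{1,\operatorname{Log}m/\operatorname{Log}n\}$.

*Proof.* Theorems 3 and 4 bound $\mathcal E^*$ from above. Theorems 5 and 6 bound it from below. ∎

In particular $n_{\rm eff}\asymp N$ when $m=0$, which justifies Definition 1. Solving the formulas for $m$ gives Table 1.

**Table 1.** Number of suspended units required.

| Class | $n_{\rm eff}/n\to\infty$ as $n\to\infty$ exactly when | Excess risk $\varepsilon$ with $n=0$ |
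|---|---|---|
| Power-law | $\log m\gg\log n\,\log\log n$ | $\log m\asymp\varepsilon^{-1}\log(1/\varepsilon)$ |
| (Stretched-)exponential | $\log m\gg\log n\,\log\log\log n$ | $\log m\asymp\varepsilon^{-1}\log\log(1/\varepsilon)$ |
| Observed knee | $m\gg n^2$ | $m\asymp\varepsilon^{-2}$ |

**Corollary 1 (Critical Test Duration).** Let $D$ consist of two linear pieces with distinct positive slopes, meeting at $\tau_0$. Then law (i) holds for every $s<\tau_0b$, and law (iii) holds for every $s\in[\tau_0b,b)$.

### 4.2 Stability of the Optimal Predictor

For probability laws $\pi,\pi'$ on $I$, write $S(t)=\pi(T>t)$, $S'(t)=\pi'(T>t)$ and $\Delta=S-S'$. Let $R(t)$ be the larger of their mean residual lives $\mathbb E[T-t\mid T>t]$. Put
$$\Psi(\pi,\pi')=\int_0^b\big(\sqrt{S}-\sqrt{S'}\big)^2dt .$$

**Lemma 1.** We have
$$\mathcal E_\pi(h_{\pi'})\lesssim\int_0^b\frac{R(t)\Delta(t)^2+\int_t^b\Delta(u)^2du}{S(t)+S'(t)}\,dt\lesssim\Psi(\pi,\pi').\tag{3}$$

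*Proof.* The definition of $h_\pi$ gives, for any finite measures,
$$Z_\pi(h_\pi-h_{\pi'})=\int_{T>t}(T-t-h_{\pi'})f\,d(\pi-\pi').\tag{4}$$
Integrate by parts in (4) and in the same identity with $\pi,\pi'$ exchanged. Note that $\Delta=0$ below $a$. By (1),
$$\max(Z_\pi,Z_{\pi'})\,|h_\pi-h_{\pi'}|\le\Lambda\max(h_\pi,h_{\pi'})|\Delta(t)|+C\Lambda\int_t^b|\Delta|.$$
Also by (1), $\max(Z_\pi,Z_{\pi'})\ge(S+S')/(2\Lambda)$ and $\max(h_\pi,h_{\pi'})^2\le b\Lambda^2R$. Square the display, divide by $\max(Z_\pi,Z_{\pi'})$ and apply (2). This gives the first inequality.

The second follows because, for $u\ge t$,
$$\Delta(u)^2\le2\big(S(t)+S'(t)\big)\big(\sqrt{S(u)}-\sqrt{S'(u)}\big)^2.\qquad∎$$

### 4.3 Post-Stratified Prediction

We divide the lifetimes into overlapping strata. Suspended units will estimate the mass of each stratum, and CDTs will estimate the law within it.

Let $\varphi_1,\dots,\varphi_q\ge0$ sum to one on $I$. Let $I_j=[l_j,r_j]\subset I$ be intervals of length at most $\omega$, with no point in more than ten of them. Define the weights and the leakage by
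$$w_j=\int\varphi_j\,d\pi,\qquad \lambda=\sup_{T\in I}\sum_j\varphi_j(T)\operatorname{dist}(T,I_j).$$

Give each complete lifetime $T_i$ a random label $J_i$, equal to $j$ with probability $\varphi_j(T_i)$. Let $T_i^\circ$ be the point of $I_{J_i}$ nearest to $T_i$, and let $n_j$ count the labels equal to $j$. Given estimates $\hat w_j\ge0$, set
$$\hat\pi_j=\frac{\delta_{r_j}+\sum_{i:J_i=j}\delta_{T_i^\circ}}{n_j+1},\qquad\hat\pi=\sum_j\hat w_j\hat\pi_j .$$

**Theorem 2 (Post-Stratification Bound).** If $\hat w$ is independent of the labelled CDTs, then for every $\pi$,
$$\mathbb E\,\mathcal E_\pi(h_{\hat\pi})\lesssim\frac\omega N+\lambda+\mathbb E\|\hat w-w\|_1 .$$

*Proof. Step 1 (Removing the leakage).* For $h$ with values in $[0,b]$, the expected loss of a unit with lifetime $T$ is
$$\int_0^T\mathbb E_y\big[f(T)(h-T+t)^2\big]dt.$$
By (1), this is Lipschitz in $T$, uniformly in $h$. Since $\mathbb E|T-T^\circ|\le\lambda$, replacing $\pi$ by the law of $T^\circ$ changes the excess risk of every such $h$ by $O(\lambda)$.

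From now on $\pi$ denotes the law of $T^\circ$. Thus $\pi=\sum w_j\pi_j$, where $\pi_j$ is the law of $T^\circ$ given label $j$. Put $\tilde\pi=\sum w_j\hat\pi_j$. Let $S,\tilde S$ be the survival functions of $\pi,\tilde\pi$, and let $\Delta=S-\tilde S$.

*Step 2 (Binomial estimates).* Fix $t$, and put $p_j=\pi_j(T>t)$ and $\hat p_j=\hat\pi_j(T>t)$. Call $j$ active if $l_j\le t<r_j$. For inactive $j$ we have $\hat p_j=p_j\in\{0,1\}$. For active $j$, given $n_j$,
$$\hat p_j=\frac{1+\mathrm{Bin}(n_j,p_j)}{n_j+1}.$$
The inequality $\mathbb E[1/(1+\mathrm{Bin}(k,p))]\le1/((k+1)p)$ gives $\mathbb E[p_j^2/\hat p_j\mid n_j]\le p_j$. Therefore
$$\mathbb E\big[(\hat p_j-p_j)^2/\hat p_j\mid n_j\big]\le\mathbb E[\hat p_j\mid n_j]-p_j\le\frac1{n_j+1}.$$
The same inequality gives $w_j\mathbb E[1/(n_j+1)]\le1/N$.

Define
$$\chi(t)=\sum_{j\text{ active}}w_j\frac{(\hat p_j-p_j)^2}{\hat p_j},\qquad\tilde A(t)=\sum_{j\text{ active}}w_j\hat p_j .$$
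By Cauchy–Schwarz, $\Delta^2\le\tilde A\chi$ and $S^2/\tilde S\le\sum w_jp_j^2/\hat p_j$. In summary,
$$\Delta^2\le\tilde A\chi,\qquad\mathbb E\chi\le10/N,\qquad\mathbb E[S/\tilde S]\le1.\tag{5}$$

*Step 3 (Exact weights).* Let $L$ equal $l_j$ with probability $w_j$. Put $B(t)=\mathbb P(L>t)$ and $A(t)=B(t-\omega)-B(t)$. Then $\tilde S=B+\tilde A$ and $\tilde A\le A$. We bound the two terms in (3).

For $t\le u\le t+\omega$ we have $\tilde A(u)\le\tilde S(t)$. Also $\int_{t+\omega}^\infty A\le\omega B(t)$ and $\tilde S(t)\ge B(t)$. So (5) gives
$$\mathbb E\,\frac{\int_t^b\Delta(u)^2du}{\tilde S(t)}\le\frac{20\omega}N .$$

For the other term, let $G(t)=\mathbb E[L\mid L>t]$, with $G(t)=t$ if $B(t)=0$. Put $\rho=A/(A+B)$. Survivors in active strata have residual life at most $\omega$, so $R(t)\le G(t)-t+\omega$. By (5), $\Delta^2/\tilde S\le\rho\chi$.

Splitting the event $\{L>t-\omega\}$ at $t$ gives $G(t-\omega)\le\rho(t)t+(1-\rho(t))G(t)$. Equivalently,
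$$\rho(t)\big(G(t)-t\big)\le G(t)-G(t-\omega).$$
Since $0\le G\le b$ on $(-\infty,b]$, the right side has integral at most $b\omega$ over $[0,b]$. Hence $\mathbb E\int_0^bR\Delta^2/\tilde S\le20b\omega/N$. Lemma 1 now yields $\mathbb E\,\mathcal E_\pi(h_{\tilde\pi})\lesssim\omega/N$.

*Step 4 (Estimated weights).* By (4), $Z_{\tilde\pi}|h_{\tilde\pi}-h_{\hat\pi}|\le b\Lambda\|\hat w-w\|_1$. Consequently
$$Z_\pi(h_{\tilde\pi}-h_{\hat\pi})^2\le b^2\Lambda^3\,(S/\tilde S)\,\|\hat w-w\|_1 .$$
Take expectations using independence and (5), and combine with Step 3 through (2). ∎

A single stratum, with $\hat w_1=1$, gives $\mathcal E^*\lesssim1/N$.

### 4.4 Estimating the Strata From Early Readings

**Theorem 3 (Achievable Rates).** For every admissible curve, with $K=K_{\rm pow}(m)$,
$$\mathcal E^*(n,m)\lesssim N^{-1}\min\{1,\operatorname{Log}n/K\}.$$
For exponential or stretched-exponential degradation this holds with $K=K_{\exp}(m)$.

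*Proof. Step 1 (Polynomial strata).* Let $v:I\to[-\frac12,\frac12]$ be a bi-Lipschitz bijection, and put $\theta=\arccos v\in[\pi/3,2\pi/3]$. (In this step $\pi$ is the number.) Fix integers $q\ge1$ and $r\ge2$, and set $d=\pi/(3q)$ and $k=3qr$. Cut the range of $\theta$ into $q$ arcs of length $d$. Extend the outer arcs to obtain a partition $B_1,\dots,B_q$ of $[0,\pi]$.

Let $Q$ be the probability density on $[-\pi,\pi]$ proportional to
$$\Big(\frac{\sin(3qx/2)}{3q\sin(x/2)}\Big)^{2r}.$$
It is an even trigonometric polynomial of degree at most $k$. The ratio in parentheses is at most $d/|x|$ in modulus, and at least $2/\pi$ for $|x|\le d$. Hence $Q(x)\le(2d)^{-1}\big(\pi d/(2|x|)\big)^{2r}$, and
$$\int_{|x|>4d}|x|Q(x)\,dx\le8d(\pi/8)^{2r}\le8de^{-r}.$$

Using periodic convolution, define
$$\varphi_j(T)=(\mathbf 1_{B_j\cup-B_j}*Q)(\theta(T)),\qquad I_j=\{T:\operatorname{dist}(\theta(T),B_j)\le4d\}.$$
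These satisfy the conditions of Section 4.3 with $\omega\lesssim1/q$ and $\lambda\lesssim e^{-r}/q$.

Each $\varphi_j$ is a polynomial in $v$ of degree at most $k$, bounded by one on $[-1,1]$. Its Chebyshev coefficients are at most 2 in modulus, and the $l$th Chebyshev polynomial has absolute coefficient sum at most $3^l$. So $\varphi_j$ has absolute coefficient sum at most $3^{k+1}$.

*Step 2 (Unbiased estimates for any curve).* Let $Y\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ known, and simulate an independent $Y'\sim\mathcal N(0,\Sigma)$. Since $\mathbb Ee^{\langle u,Y+iY'\rangle}=e^{\langle u,\mu\rangle}$, the statistic $\operatorname{Re}P(Y+iY')$ is unbiased for $P(\mu)$ for every real polynomial $P$. Suppose the coordinates have bounded means and variances. Then Hölder's inequality bounds its $L^2$ norm by $(Cl)^{l/2}$ when $P$ is a monomial of degree $l$.

All units are observed up to age $s_0=\bar\tau a$. Take $v$ affine in $D(s_0/T)$; it is bi-Lipschitz by Assumption 1. The reading $X(s_0)$ then gives an unbiased estimate of $\varphi_j(T)$ with $L^2$ norm at most $V_k=(Ck)^k$.

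*Step 3 (A better estimate for exponential curves).* Put $\kappa=\lceil\log k\rceil$ and $z=\exp(-\alpha(s_0/T)^\gamma/\kappa)$. For $1\le l\le\kappa$, the Gaussian variable
$$1-c_0^{-1}X\big(s_0(l/\kappa)^{1/\gamma}\big)$$
has mean $z^l$ and bounded variance.

The map $T\mapsto\kappa z$ is bi-Lipschitz uniformly in $\kappa$. Take $v$ affine in $z$. As a polynomial in $z$, $\varphi_j$ then has absolute coefficient sum at most $(C\kappa)^k$.

Every power of $z$ up to $z^k$ has the form $(z^\kappa)^uz^l$ with $u\le k/\kappa$ and $0\le l<\kappa$. This is a monomial of degree at most $k/\kappa+1$ in the means above. By Step 2 it has an unbiased estimate of norm at most $C^k$. We may therefore take $V_k=(C\log k)^k$.

*Step 4 (Choice of resolution).* Let $\hat w_j$ be the positive part of the average estimate over the suspended units. Then $\mathbb E\|\hat w-w\|_1\le qV_k/\sqrt m$. In either case there is $c_1>0$ such that this is at most $m^{-1/4}$ whenever $m$ is large and $k\le c_1K$.

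Set $r=2+\lceil\log N\rceil$ and fix a large constant $C_1$. If $K<C_1r$, use a single stratum. Otherwise take $q=\lfloor c_1K/(3r)\rfloor$. Because $K\le\operatorname{Log}m$, a large $C_1$ forces $m$ to be large and $NK\le m^{1/4}$. Theorem 2 gives excess risk of order at most $1/(qN)+m^{-1/4}\lesssim r/(NK)$. ∎

### 4.5 Learning From an Observed Knee

**Theorem 4 (Square-Root Rate).** If $D$ has an observed knee and $m\ge1$, then $\mathcal E^*(0,m)\lesssim m^{-1/2}$.

*Proof. Step 1 (The average path).* Extend $D$ beyond 1 with constant slope $D'(1-)$. A unit that fails before age $s$ has a known lifetime, so its path can be continued to age $s$ by simulation.

Condition on the $m$ lifetimes. Let $\pi_m$ be their empirical law, with survival function $S_m$. Put $\epsilon=m^{-1/2}$ and let $\bar X$ be the average path. For $u\in I$ we have $\tau_0u\le s$, and
$$d\bar X(\tau_0u)=\Big(\int\psi_u\,d\pi_m\Big)du+\epsilon\sigma\sqrt{\tau_0}\,dW_0(u),\qquad\psi_u(T)=\frac{\tau_0}TD'\Big(\frac{\tau_0u}T\Big),$$
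where $W_0$ is a Wiener process.

Let $j_0$ be the jump of $D'$ at $\tau_0$. The function $\psi_u$ jumps by $-\tau_0j_0/u$ at $T=u$, and elsewhere has a uniformly bounded derivative. Thus, for almost every $u$,
$$\int\psi_u\,d\pi_m=\psi_u(a)-\frac{\tau_0j_0}uS_m(u)+\int_a^b\psi_u'(T)S_m(T)\,dT .$$
Subtract the known term $\psi_u(a)\,du$ and multiply by $-u/(\tau_0j_0)$. We then observe
$$dY_0=(S_m+\mathcal AS_m)\,du+\epsilon\,dM.$$
Here $\mathcal A$ is a known Hilbert–Schmidt operator on $L^2(I)$, and $dM=g\,dW_0$ with $g$ bounded and deterministic.

*Step 2 (Removing the integral term).* The map $z(T)=D(s_0/T)$ is bi-Lipschitz, so the functions $(z^l)'$, $l\ge1$, span a dense subspace of $L^2(I)$. We can therefore write $\mathcal A=\mathcal A_0+\mathcal A_1$, where $\|\mathcal A_1\|_{\rm HS}\le\frac12$ and
$$\mathcal A_0F=\sum_{l\le l_0}a_l\int_a^b(z^l)'F,\qquad a_l\in L^2(I).$$
This decomposition does not depend on $m$.

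We have $\int_a^b(z^l)'S_m=\int z^l\,d\pi_m-z(a)^l$. By Step 2 of Theorem 3, this can be estimated with root mean square error $O(\epsilon)$. Subtract the resulting estimate of $\mathcal A_0S_m$ from the drift.

Next apply $(\mathrm{Id}+\mathcal A_1)^{-1}=\mathrm{Id}+\mathcal G$. The operator $\mathcal G$ is Hilbert–Schmidt, so $\int\mathcal G(\cdot,u)\,dM(u)$ is an element of $L^2(I)$ with bounded second moment. We obtain the observation
$$dY=(S_m+\xi)\,du+\epsilon\,dM,\qquad\mathbb E\|\xi\|_2^2\lesssim\epsilon^2 .\tag{6}$$

*Step 3 (Isotonic estimation).* Lemma 3 in Appendix B turns (6) into a law $\hat\pi$ with $\mathbb E\Psi(\pi_m,\hat\pi)\lesssim\epsilon$. Also
$$\mathbb E\Psi(\pi,\pi_m)\le\int_0^b\frac{\operatorname{Var}S_m(t)}{S(t)}\,dt\le\frac bm.$$
The triangle inequality for $\sqrt\Psi$ and Lemma 1 finish the proof. ∎

### 4.6 Minimax Lower Bounds

We use Le Cam's method [14]. Suppose that $\mathcal E_{\pi_0}(h)+\mathcal E_{\pi_1}(h)\ge\Delta_0$ for all $h$, and that the two data laws are within total variation $1/2$. Then $\mathcal E^*\ge\Delta_0/4$.

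The squared Hellinger distance $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ is subadditive over products of laws and over sums of measures, and $H$ bounds total variation. A CDT is generated from its lifetime by a known mechanism, so for CDTs it suffices to compare lifetimes.

**Theorem 5 (Hidden Survivors).** We have
$$\mathcal E^*(n,m)\gtrsim N^{-1}\min\{1,\operatorname{Log}n/K\},$$
where $K$ is $K_{\rm pow}(m)$, $K_{\exp}(m)$ or $\operatorname{Log}m$ in cases (i), (ii) or (v) of Theorem 1, respectively.

The proof adds a group of survivors of mass about $1/N$. It then cancels their trace in the suspended data by perturbing the bulk of the fleet by $O(N^{-1/2})$. The CDTs cannot reliably detect either change.

*Proof. Step 1 (Suspended units reveal few moments).* Restrict lifetimes to an interval $[a',b]\subset I$ with $a'>s$. Take it short enough that suspended units see only the prescribed part of $D$. Parametrize it increasingly by $v\in[-1,1]$, with $v$ affine in $T^{-\beta}$, $T^{-\gamma}$ or $T$ in the three cases.

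The path $X/\sigma$ on $[0,s]$ has drift $g_v(t)=D'(t/T)/(\sigma T)$. Its density relative to Wiener measure is
$$L_v=\exp\Big(\int_0^sg_v\,dW-\frac12\int_0^sg_v^2\Big).$$
This extends holomorphically in $v$ as an $L^2$-valued function, with $\|L_v\|_2=\exp(\|g_v\|_2^2/2)$. For complex $|v|\le\varrho$ with $\varrho\ge2$, we have the following bounds.

- In case (i), $\|g_v\|_2^2\le C\varrho^2$. Take $\varrho=2\sqrt{\operatorname{Log}m}$.
- In case (ii), $\|g_v\|_2^2\le e^{C\varrho}$. Take $\varrho=2+c\operatorname{Log}\operatorname{Log}m$ with $c$ small.
- In case (v), take $\varrho=2$. If $a'$ is close enough to $b$, the extension exists on this disc and $\|g_v\|_2\le C$.

In each case $\log\|L_v\|_2\lesssim\operatorname{Log}m$ on the disc. By Cauchy's estimates, the Taylor polynomial of degree $k$ approximates $L_v$ on $[-1,1]$ within $e^{C\operatorname{Log}m}\varrho^{-k}$ in $L^2$. This is at most $1/(8(m+1))$ for an integer $k\ge1$ with $k\asymp K$.

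Consequently, if two laws of $v$ share their first $k$ moments, the laws of the $m$ suspended paths are within total variation $1/8$.

*Step 2 (Two fleets).* Fix a small constant $\zeta\in(0,1)$, and put
$$r=\min\{k,\,1+\lfloor\tfrac15\log N\rfloor\},\qquad d=\frac{\zeta r}{30k},\qquad\epsilon=\frac1{100N}.$$
Lemma 2 in Appendix A provides signed measures $\nu_1$ on $[-2d,-d]$ and $\nu_2$ on $[-1,1]$ such that $\delta_0-\nu_1-\nu_2$ annihilates polynomials of degree at most $k$. Their total variation norms satisfy $1\le\|\nu_1\|^2\le121^r\le121N$ and $\|\nu_2\|\le\zeta$.

With $w=1-\epsilon(1+\|\nu_2^+\|)\ge\frac12$, define laws of $v$ by
$$\pi_0=w\frac{|\nu_1|}{\|\nu_1\|}+\epsilon(\delta_1+\nu_2^+),\qquad
\pi_1=\Big(w\frac{|\nu_1|}{\|\nu_1\|}-\epsilon\nu_1\Big)+\epsilon(\delta_1+\delta_0+\nu_2^-).$$
Both are nonnegative because $\epsilon\|\nu_1\|\le w$. Their difference is $\epsilon(\delta_0-\nu_1-\nu_2)$, so both have mass one and they share their first $k$ moments. Moreover,
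$$H^2(\pi_0,\pi_1)\le\frac{\epsilon^2\|\nu_1\|^2}w+2\epsilon\le\frac1{16N}.$$
The full data laws are therefore within total variation $\frac14+\frac18$.

*Step 3 (Separated predictions).* Let $t_0<t_1$ be the lifetimes corresponding to $v=-d$ and $v=0$. Then $t_1-t_0\asymp d$, and $t_1<b$ does not depend on $\zeta$.

At an age $t\in(t_0,t_1)$, the bulk has failed. The survivors under $\pi_0$ consist of mass $\epsilon$ at $b$ and further mass at most $\epsilon\zeta$. Under $\pi_1$ they consist of mass $\epsilon$ at each of $b$ and $t_1$, and further mass at most $\epsilon\zeta$.

Choose a constant $\Lambda_0$ such that $\Lambda\le\Lambda_0$ has probability at least $1/2$. On this event $Z_{\pi_0},Z_{\pi_1}\ge\epsilon/\Lambda_0$, and
$$b-t-h_{\pi_0}\le b\zeta\Lambda_0^2,\qquad b-t-h_{\pi_1}\ge\frac{b-t_1}{3\Lambda_0^2}.$$
For small $\zeta$ the two predictions differ by a positive constant. By (2), $\mathcal E_{\pi_0}(h)+\mathcal E_{\pi_1}(h)\gtrsim\epsilon d$ for all $h$. Finally, $d\asymp\min\{1,\operatorname{Log}n/K\}$. ∎

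**Theorem 6 (Square-Root Barrier).** For every admissible curve, $\mathcal E^*(n,m)\gtrsim1/(N+\sqrt m)$.

*Proof.* Fix $\max(a,s)<t_0<t_1<b$. Take the lifetime laws
$$\pi_0=(1-\epsilon)\delta_{t_0}+\epsilon\delta_b,\qquad\pi_1=(1-\epsilon)\delta_{t_0}+\epsilon\delta_{t_1}.$$
Then $H^2(\pi_0,\pi_1)=2\epsilon$.

Let $P_T$ be the law of a suspended path with lifetime $T$, and $g_T$ the drift of $X/\sigma$. The $\chi^2$ divergence of $(1-\epsilon)P_{t_0}+\epsilon P_T$ from $P_{t_0}$ equals
$$\epsilon^2\big(\exp\|g_T-g_{t_0}\|_2^2-1\big).$$
This is $O(\epsilon^2)$ by Assumption 2. The data laws thus have $H^2\lesssim n\epsilon+m\epsilon^2$, which is at most $1/4$ for $\epsilon=c/(N+\sqrt m)$ with $c$ small.

For $t\in(t_0,t_1)$ the optimal predictions are $b-t$ and $t_1-t$, and $Z_{\pi_0},Z_{\pi_1}\ge\epsilon/\Lambda$. By (2), the two excess risks sum to at least a constant multiple of $\epsilon$. ∎

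**Remark 2 (Predictors Using the Whole Past).** Suppose that $D$ has the form in (i) or (ii) on all of $[0,1]$. Then the same rates hold when predictors, including the optimal one, may use the whole path up to age $t$.

The proofs need only (1), with the moments of $\Lambda$ bounded uniformly in $t$. Replace $\mathbb E_y$ by Wiener measure and $f$ by $T^{-1}$ times the path likelihood. The map $T\mapsto\int_0^tg_T\,dW$ is a Gaussian element of the Sobolev space $W^{2,2}(I)$ with bounded second moment. Its $C^1$ norm therefore has Gaussian tails, which gives (1).

## 5 Discussion

### 5.1 Practical Guidelines

*Guideline 1 (Avoid a linear credit).* The efficiency $\eta$ of [1] measures information about one unit. Learning the fleet requires a deconvolution. By Theorem 6, no positive credit per suspended unit remains valid as $m$ grows, unless the lifetime law is restricted further.

*Guideline 2 (Test through the knee).* By Corollary 1, the rate changes at the age when the longest-lived unit reaches its knee. For the standard classes, every fixed $s<b$ gives the same rate.

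*Guideline 3 (Use suspended units to reweight failures).* The predictor of Section 4.3 is a likelihood-weighted average over a library of lifetimes, and suspended units only set the stratum weights. One early reading per suspended unit attains the optimal rate for power laws. For exponential curves, $O(\log\log m)$ readings do so.

### 5.2 Limitations and Extensions

*Fixed noise.* The constants in our bounds can grow exponentially with the SNR. The theorems describe scaling in $n$ and $m$. They do not give a numerical value for a small study with very precise sensors.

*Worst-case fleets.* The lower bounds rely on a small group of long-lived units. A trusted parametric lifetime family can exclude such groups and allow faster rates.

*Known curve.* The upper bounds assume one known curve for the fleet. The lower bounds persist in any larger model, including those with unknown or unit-specific shape parameters.

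*Intermediate smoothness.* Curves with a jump only in a higher derivative are bracketed by Theorem 1(iv), but their exact rate remains open. A knee rounded off analytically falls under Theorem 1(v).

## 6 Conclusion

For power-law, exponential and stretched-exponential degradation, superpolynomially many suspended units are needed to improve on the rate given by $n$ failures. With an observed knee, $m$ suspended units are worth $\sqrt m$ failures up to a constant, and no admissible curve does better. In these classes the rate is set by the regularity of the observed part of the curve, while the fraction of SNR retained affects only the constants.

## Appendix A. Hiding an Atom From Polynomials

**Lemma 2.** Let $1\le r\le k$ be integers, $0<\zeta<1$ and $d=\zeta r/(30k)$. There are signed measures $\nu_1$ on $[-2d,-d]$ and $\nu_2$ on $[-1,1]$, with $1\le\|\nu_1\|\le11^r$ and $\|\nu_2\|\le\zeta$, such that
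$$P(0)=\int P\,d\nu_1+\int P\,d\nu_2$$
for every polynomial $P$ of degree at most $k$.

*Proof.* Interpolate at the nodes $x_j=-d(1+j/r)$, $1\le j\le r$. The value of the interpolant at zero is $\int P\,d\nu_1$, where
$$\nu_1=\sum_j\Big(\prod_{i\ne j}\frac{r+i}{i-j}\Big)\delta_{x_j}.$$
The weights sum to one, so $\|\nu_1\|\ge1$. Also
$$\|\nu_1\|\le\sum_j\frac{(2r)^{r-1}}{(j-1)!(r-j)!}=\frac{(4r)^{r-1}}{(r-1)!}\le(4e)^r\le11^r.$$

Suppose that $|P|\le1$ on $[-1,1]$. Then $P(\sin\theta)$ is a trigonometric polynomial of degree at most $k$, so $|P(\sin\theta)|\le e^{k|\operatorname{Im}\theta|}$. Since $|\arcsin z|\le2|z|$ for complex $|z|\le1$, we get $|P(z)|\le e^{2k|z|}$ there.

Cauchy's estimate on discs of radius $r/(2k)$ gives
$$|P^{(r)}(x)|/r!\le(2e^2k/r)^r\qquad\text{for }x\in[-2d,0].$$
The interpolation remainder is therefore bounded by
$$\Big|P(0)-\int P\,d\nu_1\Big|\le(4e^2dk/r)^r\le\zeta .$$
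By the Hahn–Banach and Riesz theorems, this functional is represented by a measure $\nu_2$ of norm at most $\zeta$. ∎

## Appendix B. Isotonic Estimation in Square-Root Loss

**Lemma 3.** Let $S$ be the survival function of a law $\pi$ on $I$. Suppose that we observe $dY=(S+\xi)\,du+\epsilon\,dM$ on $I$, with $M$ and $\xi$ as in (6), not necessarily independent. Then there is an estimated law $\hat\pi$ on $I$ with $\mathbb E\Psi(\pi,\hat\pi)\lesssim\epsilon$, uniformly in $\pi$.

*Proof. Step 1 (The estimator).* Extend the observation to $\mathbb R$ with $\xi=0$ and $dM=0$ outside $I$, where $S$ is known. Define
$$\hat S(t)=\inf_{u<t}\,\sup_{v>t}\frac{Y(v)-Y(u)}{v-u},$$
clipped to $[0,1]$. This function is nonincreasing. Reset it to 1 below $a$ and to 0 from $b$ on. Its right-continuous version defines $\hat\pi$.

Let $\xi^*$ be the uncentred Hardy–Littlewood maximal function of $\xi$. The maximal inequality gives $\mathbb E\int_0^b\xi^*\lesssim\epsilon$.

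Fix $t$ and $d>0$. Take $u=t-d$ for an upper bound on $\hat S(t)$, and $v=t+d$ for a lower bound. Doob's inequality on dyadic blocks bounds each resulting supremum of $|M(v)-M(u)|/(v-u)$ by $Cd^{-1/2}$ in $L^2$. With $U=1+S/\epsilon$, we obtain a random variable $\Xi\ge0$ such that
$$|\hat S(t)-S(t)|\le\epsilon\,\Xi+\xi^*(t),\qquad\|\Xi\|_{L^2}\le U(t-d)-U(t+d)+Cd^{-1/2}.\tag{7}$$

*Step 2 (A local bandwidth).* The function $V=U^{-1/2}$ is nondecreasing with values in $(0,1]$. Put
$$G(t)=1+\sup_{d>0}\frac{V(t+d)-V(t-d)}d .$$
By the weak-type maximal inequality, $\{G>1+x\}$ has measure at most $C/x$. Hence $\int_0^bG^{2/3}\lesssim1$.

Fix $t$ with $G=G(t)<\infty$, and write $U=U(t)$. Choose
$$\vartheta=\min\{1,G^{1/3}U^{-1/2}\},\qquad d=\frac{\vartheta}{2G\sqrt U}.$$
Then $|V(t\pm d)-V(t)|\le\vartheta V(t)/2$, so $U(t-d)-U(t+d)\le4\vartheta U$.

If $\vartheta<1$, then (7) gives $\mathbb E\,\Xi^2\lesssim G^{2/3}U$. If $\vartheta=1$, then $U\le G^{2/3}$ and (7) gives $\mathbb E\,\Xi\lesssim G^{2/3}$. In both cases
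$$\mathbb E\min\{\Xi,\Xi^2/U\}\lesssim G^{2/3}.$$

*Step 3 (Integration).* We have $(\sqrt{\hat S}-\sqrt S)^2\le\min\{|\hat S-S|,\,(\hat S-S)^2/S\}$. By (7), this is at most $2\xi^*$ when $\xi^*\ge\epsilon\Xi$. Otherwise it is at most
$$\epsilon\min\{2\Xi,\,4\Xi^2/(U-1)\}\lesssim\epsilon\big(1+\min\{\Xi,\Xi^2/U\}\big),$$
as one checks separately for $U\ge2$ and $U<2$. Therefore
$$\mathbb E\big(\sqrt{\hat S(t)}-\sqrt{S(t)}\big)^2\lesssim\epsilon\,G(t)^{2/3}+\mathbb E\,\xi^*(t).$$
Integrating over $t$ proves the lemma. ∎
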